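# The Complexity of Projection Paths onto the Intersection of Norm Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Euclidean projection onto the intersection of an $\ell_1$ ball and an $\ell_{1,q}$ ball reduces to finding the root of a piecewise smooth function, with one formula for each support of the solution. We ask how many pieces and formulas this function has, for $n$ coordinates in $g$ groups. For every $1<q<\infty$, we prove that the projection passes through $\Theta(ng)$ distinct supports in the worst case as the $\ell_1$ radius varies. The path can therefore have quadratic complexity with no design matrix, no weights and no overlap between groups. For $q=2$, the worst-case number of pieces is also $\Theta(ng)$ on average over the $\ell_{1,2}$ radius, and it is $O(ng^2)$ at every radius. For $q=\infty$ there are at most $4n$ breakpoints, and one sweep of cost $O(n\log n)$ solves the problem exactly for all $\ell_1$ radii at once.

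## 1. Introduction

Many learning problems call for a model that uses few groups of features and few features within each group. Such a model can be obtained by bounding both its $\ell_{1,q}$ norm and its $\ell_1$ norm. First-order methods enforce the two bounds through the operator

$$\mathcal P^{\tau_1,\tau_2}(\mathbf c)=\arg\min_{\mathbf x}\{\|\mathbf x-\mathbf c\|_2^2 \;:\; \|\mathbf x\|_{1,q}\le\tau_1,\ \|\mathbf x\|_1\le\tau_2\}.\tag{1}$$

For $q=2$ and $q=\infty$, Su, Yu & Fei-Fei (2012) compute (1) by eliminating the multiplier of the group constraint. This leaves an auxiliary function of the $\ell_1$ multiplier. They prove it monotone and piecewise smooth, and locate its root by bisection.

In this paper we ask how many pieces that function has. Equivalently, we fix $\tau_1$, decrease $\tau_2$, and count the changes in the pattern of the solution. The answer determines whether bisection can be replaced by a scan of the pieces, as it can for the $\ell_1$ ball.

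A linear bound would be the natural guess. For either ball alone the supports are nested, and they are also nested when both multipliers increase. With $\tau_1$ fixed, however, one multiplier falls as the other rises, so a discarded group can return. We show that this can happen very often, unless $q=\infty$.

Our contributions are as follows. Firstly, for every $1<q<\infty$, a vector has at most $3ng$ supports over all pairs of radii, and about $ng/12$ of them can occur for a single $\tau_1$ (Theorem 1). Secondly, for $q=2$, we bound the number of breakpoints, counting every return to an earlier support. It is at most $3ng$ on average over $\tau_1$, which is tight up to a constant, and it is always $O(ng^2)$ (Theorem 2). Thirdly, for $q=\infty$, the path has at most $4n$ breakpoints and can be computed in the time that Su et al. spend on one bisection step (Theorem 3).

The count of distinct supports is thus settled up to a constant for all these $q$. For breakpoints, a factor of $g$ remains open when $q=2$ and $\tau_1$ is chosen adversarially, and for other finite $q$ we prove only the lower bound.

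## 2. Related Work

Projection onto a single ball is well understood. Duchi et al. (2008) treat the $\ell_1$ ball. Quattoni et al. (2009) project onto the $\ell_{1,\infty}$ ball by scanning $O(n)$ breakpoints, and Condat (2026) gives a linear-time algorithm. In those problems the supports are nested in the radius. For the intersection, Xiang et al. (2012) also use bisection when $q=2$. Placing Condat's algorithm inside the bisection of Su et al. costs $O(n)$ per bit of accuracy and per value of $\tau_2$. The factorization of the proximal map behind these methods is studied by Jenatton et al. (2011) and Yu (2013).

Regularization paths can have exponentially many pieces for support vector machines (Gärtner et al., 2012) and for the lasso (Mairal & Yu, 2012). Both constructions depend on a specially chosen data matrix. The result closest in spirit to ours is the $\Theta(n^2)$ bound of Bento et al. (2018) for the weighted fused lasso, where the weights cause the quadratic growth. We know of no earlier superlinear lower bound or polynomial upper bound for the path of (1).

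Our upper bounds require counting real zeros. The kernel $(t-s)_+^p$ is not totally nonnegative for non-integer $p$ (see Khare, 2020), so the usual variation-diminishing theorem does not apply. Lemma 1 instead adapts Laguerre's inductive proof of Descartes' rule (Pólya & Szegő, 1976, Part V). Counting prefixes through adjacent transpositions is standard in discrete geometry (Goodman & Pollack, 1980). For sums of square roots we use a recent theorem of Binyamini et al. (2026); related bounds are due to Duan (2026) and Oliveira (2026).

## 3. Notations and Definitions

The vector $\mathbf c\in\mathbb R^n$ is split into $g$ disjoint groups $\mathbf c_1,\dots,\mathbf c_g$ of sizes $n_1,\dots,n_g$, and $\|\mathbf c\|_{1,q}=\sum_i\|\mathbf c_i\|_q$. Since (1) commutes with sign changes, we assume $\mathbf c\ge0$ and $\mathbf c\ne0$. We write $\bar c_i=\max_jc_{ij}$, $\bar c=\max_i\bar c_i$ and $t_+=\max(t,0)$. Throughout, $1<q\le\infty$ and $1/p+1/q=1$.

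We abbreviate $\tau=\tau_1>0$ and let $\mathcal P^\tau$ denote projection onto the $\ell_{1,q}$ ball of radius $\tau$. For $\lambda\ge0$ define

$$\mathbf y(\lambda)=(\mathbf c-\lambda\mathbf 1)_+,\qquad r_i(\lambda)=\|\mathbf y_i(\lambda)\|_p,\qquad \mathbf x(\lambda)=\mathcal P^\tau(\mathbf y(\lambda)).$$

We call $\mathbf x(\cdot)$ the *path*. Group $i$ is *active* at $\lambda$ if $\mathbf x_i(\lambda)\neq0$.

For finite $q$, the *pattern* at $\lambda$ is the support of $\mathbf x(\lambda)$. For $q=\infty$, it also records the clipped coordinates, those with $0<x_{ij}<y_{ij}$. A *breakpoint* is a point of $(0,\bar c)$ at which the pattern is not locally constant. The number of breakpoints is $B(\mathbf c,\tau)$.

## 4. Projection Paths on the $(\ell_1+\ell_{1,q})$-norm Ball

We first describe the path through its dual variables (Sec 4.1). We then treat finite $q$ (Sec 4.2) and $q=\infty$ (Sec 4.3). The theorems are proved here, and the propositions and lemmas in the appendix.

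### 4.1. Parameterizing the Path by Dual Variables

The next two statements are standard. For $q=2,\infty$ they restate the parameterization of Su et al., whose $\lambda_2$ and $\lambda_1$ are our $\lambda$ and $\mu$.

**Proposition 1** *We have $\mathbf x(\lambda)=\mathcal P^{\tau,\tau_2}(\mathbf c)$ for $\tau_2=\|\mathbf x(\lambda)\|_1$. This value is nonincreasing in $\lambda$, and every projection (1) with $\tau_1=\tau$ lies on the path.*

The auxiliary function is therefore $f(\lambda)=\|\mathbf x(\lambda)\|_1-\tau_2$.

**Proposition 2** *For $0\le\lambda<\bar c$, the multiplier of the group constraint is the continuous function $\mu(\lambda)=\max_i\|\mathbf y_i(\lambda)-\mathbf x_i(\lambda)\|_p$, and*

$$\operatorname{supp}\mathbf x(\lambda)=\{(i,j):\ r_i(\lambda)>\mu(\lambda),\ c_{ij}>\lambda\}.\tag{2}$$

Geometrically, each group contributes a curve $r_i$ to the $(\lambda,\mu)$-plane. The radius $\tau$ selects one further curve, $\mu(\lambda)$, and the active groups are those lying above it.

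### 4.2. The Path for $1<q<\infty$

For integers $m\ge3$ and $g\ge2$, put $N(m,g)=\lfloor m/3\rfloor\lfloor g^2/4\rfloor$. When $n=mg$, this is $\Theta(ng)$.

**Theorem 1** *Let $1<q<\infty$.*

*1) For every $\mathbf c$, the projections $\mathcal P^{\tau_1,\tau_2}(\mathbf c)$, over all radii, have at most $3ng$ distinct supports.*

*2) Given $m\ge3$, $g\ge2$ and $0<\tau_-\le\tau_+$, there is a vector $\mathbf c$ with $g$ groups of size $m$ such that, for every $\tau\in[\tau_-,\tau_+]$, the path has at least $N(m,g)$ distinct supports and at least $2N(m,g)$ breakpoints. These occur with both multipliers positive.*

#### 4.2.1. Counting the Supports

The upper bound rests on the fact that two group curves cross only linearly often, whatever the exponent.

**Lemma 1** *Let $p>0$ be a non-integer, let $s_1<\dots<s_R$, and let $a_1,\dots,a_R$ be nonzero reals. Then $\sum_ka_k(t-s_k)_+^p$ has at most $2(R-1)$ zeros in $(s_1,\infty)$.*

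**Proof of Theorem 1, part 1:** By (2), each nonempty support has a witness $(S,\lambda)$ with the following properties:

- the support is $\{(i,j):i\in S,\ c_{ij}>\lambda\}$;
- $r_i(\lambda)>0$ for all $i\in S$;
- $r_i(\lambda)>r_k(\lambda)$ for all $i\in S$ and $k\notin S$.

Choose one witness for each support, and increase its $\lambda$ slightly so that it is not an entry of $\mathbf c$. The properties now amount to finitely many strict inequalities, continuous in $\mathbf c$, $p$ and the witnesses. After a small perturbation we may therefore assume that the entries are distinct and that $p$ is not an integer.

Apply Lemma 1 to $r_i^p-r_k^p$ with $t=-\lambda$. It shows that $r_i=r_k>0$ at fewer than $2(n_i+n_k)$ points. Over all pairs of groups there are at most $2n(g-1)$ such crossings. Move the witnesses slightly to avoid them.

The entries cut $(-\infty,\bar c)$ into $n$ open intervals. Within one interval, list the groups with $r_i>0$ in decreasing order of $r_i$. Each witness set $S$ is a prefix of this list and determines its support. At the first witness in the interval there are at most $g$ nonempty prefixes.

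Between consecutive witnesses, the list can be updated with one adjacent transposition per inverted pair. Each inverted pair has a crossing between the two witnesses, and each adjacent transposition changes one prefix. Hence there are at most $ng+2n(g-1)<3ng$ nonempty supports. $\square$

#### 4.2.2. Constructing a Long Path

We divide the groups into *drivers* and *probes*. The probes are almost identical. The drivers take turns rising above them, and on each turn all the probes leave the support one by one and then return.

For a vector $\mathbf a$, write $\psi_{\mathbf a}(z)=\sum_j(a_j-z)_+^p$. The next lemma gives each driver one turn using three coordinates.

**Lemma 2** *Let $p>1$ and $K\ge1$. There are vectors $\mathbf b,\mathbf a^1,\dots,\mathbf a^K\in(-2,-1)^3$ and points $v_0<u_1<v_1<\dots<u_K<v_K$ in $(-2,-1)$ such that, for every $k$:*

*(i) all entries of $\mathbf b$ and two entries of $\mathbf a^k$ exceed $v_K$, and the third entry of $\mathbf a^k$ is below $v_0$;*

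*(ii) $\psi_{\mathbf a^k}(u_k)>\psi_{\mathbf b}(u_k)$;*

*(iii) $\psi_{\mathbf a^k}<\psi_{\mathbf b}$ on $[v_0,v_K]\setminus(v_{k-1},v_k)$.*

**Proof of Theorem 1, part 2:** Let $K=\lfloor g/2\rfloor$, $M=g-K$ and $W=\lfloor m/3\rfloor$, so that $WKM=N(m,g)$. Let $\kappa=\tau_-/\tau_+$. Since $\mathbf c$ can be rescaled, it suffices to handle $\tau\in[\kappa T,T]$ for some $T>0$.

*Step 1: repeating Lemma 2 at $W$ scales.* For $L\ge2$ and $1\le w\le W$, set $\lambda_w(z)=2L^W+L^wz$. Given $\mathbf a\in(-2,-1)^3$, let $\hat{\mathbf a}\in\mathbb R^m$ consist of the $3W$ positive numbers $\lambda_w(a_j)$, padded with zeros.

For $z\in[v_0,v_K]$, the padding and the entries of scales $w'>w$ lie below $\lambda_w(z)$. The entries of scales $w'<w$ lie above it. Thus, as $L\to\infty$,

$$L^{-wp}\,\psi_{\hat{\mathbf a}}(\lambda_w(z))=\sum_{w'\le w}\psi_{L^{w'-w}\mathbf a}(z)\ \longrightarrow\ \psi_{\mathbf a}(z)+3(w-1)|z|^p,$$

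uniformly in $z$. The last term does not depend on $\mathbf a$. We can therefore fix $L$ so large that inequalities (ii) and (iii) hold at every scale.

The drivers are $\hat{\mathbf a}^1,\dots,\hat{\mathbf a}^K$, with curves $\sigma_k=\psi_{\hat{\mathbf a}^k}^{1/p}$. Put $\rho=\psi_{\hat{\mathbf b}}^{1/p}$ and $I_{w,k}=\lambda_w([v_{k-1},v_k])$. These $WK$ intervals have disjoint interiors and contain no entry of $\hat{\mathbf b}$ or of a driver. By compactness there is $\gamma>0$ such that, on each $I_{w,k}$:

- $\sigma_{k'}\le\rho-\gamma$ throughout, for all $k'\ne k$;
- $\sigma_k\le\rho-\gamma$ at both endpoints;
- $\sigma_k\ge\rho+\gamma$ at the *peak* $\lambda_w(u_k)$.

Set $T=\gamma/(3m)$.

*Step 2: adding the probes.* The probes are $\hat{\mathbf b}+l\delta\mathbf 1$ for $l=1,\dots,M$, with curves $\rho_l$. For small $\delta>0$, their entries also avoid the intervals $I_{w,k}$, and on those intervals

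$$0<\rho<\rho_1<\dots<\rho_M\le\rho+\gamma/2 .$$

We also choose $\delta$ so small that, for all $\lambda\in\bigcup I_{w,k}$ and $\tau\in[\kappa T,T]$,

$$\text{if no driver is active, then every probe is active.}\tag{3}$$

To see that this is possible, note that when the drivers vanish, the rest of $\mathbf x(\lambda)$ is the projection of the thresholded probes alone. At $\delta=0$ that projection is nonzero, and by uniqueness it is symmetric in the probes. So all its groups are nonzero. It is jointly continuous in $(\delta,\lambda,\tau)$, because $\mathcal P^\tau(\mathbf y)=\tau\mathcal P^1(\mathbf y/\tau)$. Compactness now gives (3).

*Step 3: counting.* For every group, $\mu\ge r_i-\|\mathbf x_i\|_p\ge r_i-m\tau$. Hence $\mu\ge\max_ir_i-\gamma/3$. On $I_{w,k}$, all drivers other than $k$ therefore lie strictly below $\mu$. At the endpoints driver $k$ does too, so $\mu<\rho_1$ there by (3). At the peak, $\mu\ge\rho+2\gamma/3>\rho_M$.

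Consequently, for each $l$, the set $\{\rho_l>\mu\}$ has a boundary point in the interior of $I_{w,k}$ on each side of the peak. Such a point is a breakpoint with $\mu=\rho_l>0$. Different values of $l$ give different points, so we obtain $2WKM$ breakpoints.

At each of them the active probes are exactly $l+1,\dots,M$. By (3) some driver is active, and it can only be driver $k$. By (i) and (2), it has $3w-1$ nonzero coordinates. The support thus determines $(w,k,l)$, and $WKM$ distinct supports occur. $\square$

#### 4.2.3. Counting the Pieces for $q=2$

A support may recur along the path, so Theorem 1 does not bound $B$ from above. For $q=2$ we can do so using the formula $\mathbf x_i=(1-\mu/r_i)_+\,\mathbf y_i$ and the following refinement of the crossing bound.

**Lemma 3** *Let $q=2$, and let $J$ be one of the at most $n_i$ open intervals into which the entries of group $i$ cut $(0,\bar c_i)$. For every $k$ and every $t\ge0$, the interval $J$ splits into at most three intervals on which $r_k^2-(r_i+t)^2$ is monotone.*

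**Theorem 2** *Let $q=2$. For every $\mathbf c$:*

*1) $\frac1T\int_0^TB(\mathbf c,\tau)\,d\tau\le3ng$ for all $T>0$;*

*2) $B(\mathbf c,\tau)\le4ng(2g+1)$ for all $\tau>0$.*

Theorem 1, applied with the range $[T/2,T]$, gives a vector whose average is at least $N(m,g)$. Part 1 is therefore tight up to a constant.

**Proof:** Define $\Phi_i=\sum_k(r_k-r_i)_+$, which does not depend on $\tau$. We have $\sum_k(r_k-\mu)_+\le\tau$, with equality when $\mu>0$. If $r_i>\mu$, this gives $\Phi_i<\tau$. If $0<r_i\le\mu$, it gives $\Phi_i\ge\tau$. So on $(0,\bar c_i)$,

$$\text{group $i$ is active}\iff\Phi_i(\lambda)<\tau.\tag{4}$$

By (2), each breakpoint is an entry of $\mathbf c$ or, for some $i$, a boundary point of $\{\Phi_i<\tau\}$ in $(0,\bar c_i)$.

*Part 1.* Banach's indicatrix formula states that a Lipschitz function $F$ on an interval satisfies

$$\int_0^T\#\{F=t\}\,dt=\int_{\{0<F<T\}}|F'|.$$

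Work on $(0,\bar c_i)$. For all but countably many $t>0$, the level set $\{r_k-r_i=t\}$ contains no interval, and then it has at most $3n_i$ points by Lemma 3. Also, $\Phi_i<T$ forces $r_k-r_i<T$ for every $k$. Using the formula twice,

$$\int_0^T\#\{\Phi_i=\tau\}\,d\tau=\int_{\{0<\Phi_i<T\}}|\Phi_i'|\le\sum_{k\ne i}\int_{\{0<r_k-r_i<T\}}|r_k'-r_i'|\le3n_i(g-1)T.$$

Summing over $i$ and adding the entries bounds the average by $n+3n(g-1)\le3ng$.

*Part 2.* We use Theorem 1.2 of Binyamini et al. (2026): for $\alpha\le-1/2$ and real $\beta_k,a_k,b_k$, the function $\sum_{k=1}^R\beta_k((\lambda-a_k)^2+b_k^2)^\alpha$ either vanishes identically or has at most $2(R-1)$ distinct real zeros.

Cut $(0,\bar c_i)$ at all entries of $\mathbf c$ and at the boundary points of the sets $\{r_k>r_i\}$. By Lemma 3 with $t=0$, this produces at most $n+3n_i(g-1)$ intervals.

On each of them, $\Phi_i$ is a linear combination of at most $g$ positive functions of the form $((\lambda-a)^2+b^2)^{1/2}$. The second derivative of such a function is $b^2((\lambda-a)^2+b^2)^{-3/2}$. By the quoted theorem and Rolle's theorem, $\Phi_i-\tau$ either vanishes on the whole interval or has at most $2g$ zeros in it.

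Each interval, together with its right endpoint, thus contributes at most $2g+1$ breakpoints. The positive entries of $\mathbf c$ are among these endpoints. Over all $i$ there are at most $4ng$ intervals. $\square$

The lower bound is visible in the auxiliary function itself.

**Proposition 3** *For $q=2$ and all but finitely many $\tau\in[\tau_-,\tau_+]$, the function $f$ is nondifferentiable at each of the $2N(m,g)$ breakpoints constructed in Sec 4.2.2.*

### 4.3. The Path for $q=\infty$

Lemma 2 depends on the curvature of the probe. For $q=\infty$ the group curves are polygonal, while the curve selected by $\tau$ is convex. It can therefore cross each edge at most twice.

**Theorem 3** *Let $q=\infty$.*

*1) The path is piecewise affine, and $B(\mathbf c,\tau)\le4n$.*

*2) A description of the whole path, of size $O(n)$, can be computed in $O(n\log n)$ arithmetic operations and comparisons. For any $\tau_2$, it then yields exact multipliers in $O(\log n)$ operations and the projection in $O(n)$.*

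The linear order is optimal, since distinct positive entries and a large $\tau$ give $n-1$ breakpoints.

**Proof:** Let $C_{ik}$ be the sum of the $k$ largest entries of group $i$. As in Quattoni et al. (2009) and Condat (2026), we use the inverse of $r_i$,

$$\theta_i(\mu)=\max_{1\le k\le n_i}\frac{C_{ik}-\mu}{k},\qquad\mu\ge0.$$

It is convex and strictly decreasing, with at most $n_i$ affine pieces. Its corners lie where it equals an entry of the group.

An active group is clipped at the level $d_i$ that removes $\ell_1$ mass $\mu$ from $\mathbf y_i$. Since $(y_{ij}-d_i)_+=(c_{ij}-\lambda-d_i)_+$, we have $d_i=\theta_i(\mu)-\lambda$. Therefore, for all groups,

$$x_{ij}=\big(\min(c_{ij},\theta_i(\mu))-\lambda\big)_+.\tag{5}$$

The equation $\sum_i(\theta_i(\mu)-\lambda)_+=\tau$ has the unique solution

$$\lambda=\Lambda(\mu):=\max_{S\ne\emptyset}\frac{\sum_{i\in S}\theta_i(\mu)-\tau}{|S|},$$

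and $\Lambda$ is convex and strictly decreasing. For $\lambda\ge\Lambda(0)$ we have $\mathbf x=\mathbf y$. The rest of the path is given by (5) with $\lambda=\Lambda(\mu)$.

*Part 1.* On each affine piece of $\theta_i$, the function $\theta_i-\Lambda$ is concave, so the set where it is positive is an interval. Hence $\{\theta_i>\Lambda\}$ has at most $2n_i$ boundary points, for a total of at most $2n$.

By (5), the only other possible breakpoints are $\Lambda(0)$, the $n$ entries, and the at most $n-g$ corners of the functions $\theta_i$. Altogether these are at most $4n$ points. Between them, every function in (5) is affine in $\lambda$.

*Part 2.* Sorting gives the portion $\lambda\ge\Lambda(0)$, the value $\Lambda(0)$, and the ordered list of corners. If $\Lambda(0)>0$, we continue with Algorithm 1. There $e_i$ is the current affine piece of $\theta_i$, and $e_S=(\sum_{i\in S}e_i-\tau)/|S|$.

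> **Algorithm 1** $\ell_1+\ell_{1,\infty}$ Path
>
> 1. Set $\mu=0$ and $S=\{i:\bar c_i>\Lambda(0)\}$.
> 2. Advance $\mu$ to the earliest of the following events, allowing a step of length zero, and process one event.
>    - *Corner:* some $\theta_i$ has a corner. Update $e_i$.
>    - *Entry:* $e_S$ reaches the next entry of $\mathbf c$. Update the affine formula for that group's $r_i$.
>    - *Removal:* $e_S$ meets a line $e_i$ of smaller slope, with $i\in S$. Remove $i$ from $S$.
>    - *Insertion:* $e_S$ meets a line $e_i$ of larger slope, with $i\notin S$. Add $i$ to $S$.
>    - *End:* $e_S$ reaches $0$.
> 3. Record $\mu$, $\lambda=e_S(\mu)$ and $\|\mathbf x\|_1=\sum_{i\in S}(r_i(\lambda)-\mu)$. Unless the event was *End*, return to line 2.

At the current $\mu$, the algorithm maintains $e_i\ge e_S$ for $i\in S$ and $e_i\le e_S$ for $i\notin S$. Indeed, these inequalities cannot fail between events, and processing an event changes none of the values. They imply $\sum_i(\theta_i-e_S)_+=\tau$, so $e_S(\mu)=\Lambda(\mu)$. The set $S$ never becomes empty, because $\tau>0$.

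Corners, removals and insertions never decrease the slope of $e_S$. A removed group therefore cannot be inserted again until its own line changes. Each of the at most $n$ lines is thus inserted at most once and removed at most once. So there are $O(n)$ events, even when several coincide.

**Complexity Analysis:** Running sums maintain $e_S$ and $\sum_{i\in S}r_i$ in constant time per event. The next removal occurs where the ray along $e_S$ leaves the convex polygon below the lines in $S$. The next insertion occurs where it leaves the convex polygon above the other lines.

By point-line duality, each of these is a tangent query to a planar convex hull. Ties are resolved by shifting the ray infinitesimally into the polygon. The structure of Brodal & Jacob (2002) supports insertions and deletions in amortized $O(\log n)$ time and tangent queries in $O(\log n)$ time. The total cost is therefore $O(n\log n)$.

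The recorded values of $\|\mathbf x\|_1$ are monotone by Proposition 1, and the path is affine between records. Given $\tau_2$, binary search and interpolation yield $(\lambda,\mu)$, with $\lambda=0$ if $\tau_2$ exceeds all recorded values. Formula (5) then gives the projection in $O(n)$ operations. $\square$

## 5. An Example

The return of a group can be checked by hand. Take $q=2$, $\mathbf c_1=(11,5,5)$, $\mathbf c_2=(10,8)$ and $\tau_1=1/20$. On $[0,5]$ we have $r_1^2-r_2^2=(\lambda-3)^2-2$. At the three points below, $|r_1-r_2|>2/23>\tau_1$, so by (4) only the higher group is active.

| $\lambda$ | $r_1^2$ | $r_2^2$ | $\tau_2/\tau_1$ | Active group |
|---|---|---|---|---|
| 1 | 132 | 130 | $18/\sqrt{132}\approx1.57$ | 1 |
| 3 | 72 | 74 | $12/\sqrt{74}\approx1.39$ | 2 |
| 5 | 36 | 34 | $1$ | 1 |

As the $\ell_1$ ball shrinks, group 1 is selected, discarded, and selected again. In the construction of Theorem 1, half of the groups do this $\Omega(n)$ times each.

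## Appendix

### A. Proofs of Propositions 1 and 2

**Proposition 1.** Consider the objectives $\frac12\|\mathbf x-\mathbf c\|_2^2+\lambda\|\mathbf x\|_1$ and $\frac12\|\mathbf x-\mathbf y(\lambda)\|_2^2$ on the $\ell_{1,q}$ ball. Both minimizers are nonnegative and vanish wherever $c_{ij}\le\lambda$. Otherwise, setting the offending coordinate to zero would preserve feasibility and lower the objective. On such vectors the two objectives differ by a constant, so $\mathbf x(\lambda)$ minimizes both. In particular, it solves (1) with $\tau_2=\|\mathbf x(\lambda)\|_1$.

Adding the optimality inequalities for two values of $\lambda$ shows that $\|\mathbf x(\lambda)\|_1$ is nonincreasing. It is continuous and vanishes at $\bar c$, so it takes every value in $[0,\|\mathbf x(0)\|_1]$. For larger $\tau_2$, the projection is $\mathbf x(0)$. $\square$

**Proposition 2.** Slater's condition gives a multiplier $\mu\ge0$ such that each $\mathbf x_i$ minimizes $\frac12\|\mathbf x_i-\mathbf y_i\|_2^2+\mu\|\mathbf x_i\|_q$. Equivalently, $\mathbf y_i-\mathbf x_i\in\mu\,\partial\|\cdot\|_q(\mathbf x_i)$. Thus $\mathbf x_i=0$ exactly when $r_i\le\mu$, and otherwise $\|\mathbf y_i-\mathbf x_i\|_p=\mu$. For $\lambda<\bar c$ some group is active, which gives the formula for $\mu$.

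For finite $q$, an active group satisfies $y_{ij}=x_{ij}+\mu(x_{ij}/\|\mathbf x_i\|_q)^{q-1}$. For $q=\infty$, it satisfies $x_{ij}=\min(y_{ij},\|\mathbf x_i\|_\infty)$. In both cases $x_{ij}>0$ exactly when $y_{ij}>0$. $\square$

### B. Proof of Lemma 1

Call the function $F$, and put $s_{R+1}=\infty$. For $k\le l$ and $t>s_l$, define

$$\phi_{k,l}(t)=(t-s_k)^p\prod_{j>l,\ s_j<t}\frac{s_j-s_k}{t-s_k},\qquad G_l=\sum_{k\le l}a_k\phi_{k,l}.$$

Each factor of the product equals $1$ at the point where it first appears. Hence $\phi_{k,l}$ is positive and continuous. Moreover $G_l=F$ for $s_l<t\le s_{l+1}$, and for $k<l$ and $t>s_l$,

$$\phi_{k,l-1}=\frac{s_l-s_k}{t-s_k}\,\phi_{k,l}.$$

On $(s_h,s_{h+1})$ with $h\ge l$, the function $\phi_{k,l}$ is a constant multiple of $(t-s_k)^{p-h+l}$. So for $l\ge2$,

$$\Big(\frac{G_l}{\phi_{l,l}}\Big)'=(p-h+l)\sum_{k<l}a_k\frac{\phi_{k,l}}{\phi_{l,l}}\Big(\frac1{t-s_k}-\frac1{t-s_l}\Big)=\frac{h-l-p}{(t-s_l)\,\phi_{l,l}}\;G_{l-1}.$$

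The factor $h-l-p$ is never zero, and it changes sign at no more than one knot. Strictly between any two zeros of $G_l$ there must be either that knot or a zero of $G_{l-1}$. Otherwise the continuous function $G_l/\phi_{l,l}$ would be strictly monotone between them.

Let $Z_l$ count the zeros of $G_l$ in $(s_l,\infty)$, and let $Y_l$ count those with $t\le s_{l+1}$. Then $Z_1=0$, and the last paragraph gives

$$Z_l\le Z_{l-1}-Y_{l-1}+2 .$$

Summing over $l=2,\dots,R$ and using $Z_R=Y_R$, we get $\sum_lY_l\le2(R-1)$. The left side is the number of zeros of $F$ in $(s_1,\infty)$. $\square$

### C. Proof of Lemma 2

The map $H(\alpha_1,\alpha_2)=(\alpha_1^p+\alpha_2^p,\ \alpha_1^{p-1}+\alpha_2^{p-1})$ has Jacobian determinant $p(p-1)(\alpha_1\alpha_2)^{p-2}(\alpha_1-\alpha_2)$. It is therefore a local diffeomorphism at $(2,1)$. Let $\mathbf b=(2,1,\eta)$ with $\eta>0$ small. For $u$ near $0$, define the pair

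$$\mathbf a(u)=u\mathbf 1+H^{-1}\big(\psi_{\mathbf b}(u),\,-\psi_{\mathbf b}'(u)/p\big).$$

By construction, $\psi_{\mathbf a(u)}$ and $\psi_{\mathbf b}$ have the same value and derivative at $u$.

At $u=0$ the argument of $H^{-1}$ is $H(2,1)+(\eta^p,\eta^{p-1})$. Hence $\mathbf a(0)=(2,1)+O(\eta^{p-1})$, and

$$\psi_{\mathbf b}''(0)-\psi_{\mathbf a(0)}''(0)=p(p-1)\eta^{p-2}+O(\eta^{p-1}).$$

Fix $\eta$ small enough that this is positive. By continuity there is a closed interval $J$ around $0$ such that, for every $u\in J$, all entries of $\mathbf b$ and $\mathbf a(u)$ lie to the right of $J$, and $\psi_{\mathbf b}-\psi_{\mathbf a(u)}$ is strictly convex on $J$. This difference has a double zero at $u$, so it is positive on $J\setminus\{u\}$.

Choose $v_0<u_1<\dots<u_K<v_K$ in $J$. Let $\mathbf a^k$ be $\mathbf a(u_k)+\varepsilon\mathbf 1$ together with a third entry to the left of $J$. Then (i) and (ii) hold for every $\varepsilon>0$, and (iii) holds for small $\varepsilon$ by compactness. Finally, apply an increasing affine map that takes all entries and points into $(-2,-1)$. This multiplies every $\psi$ by the same positive constant. $\square$

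### D. Proof of Lemma 3

On $J$ we have $r_i^2=d(\lambda-a)^2+v$ for constants $d\ge1$, $a$ and $v\ge0$. So $r_i''=dv/r_i^3$. Since $r_i$ is positive and decreasing on $J$, this is nondecreasing, and $r_i'$ is convex. Now

$$\big(r_k^2-(r_i+t)^2\big)'=-2\sum_j(c_{kj}-\lambda)_+-2d(\lambda-a)-2t\,r_i'$$

is a sum of concave functions. The set where it is positive is therefore an interval. That interval and the parts of $J$ on either side give the required splitting. $\square$

### E. Proof of Proposition 3

Consider a breakpoint in $I_{w,k}$ with $\mu=\rho_l$. Let $S$ consist of driver $k$ and probes $l+1,\dots,M$. The groups in $S$ lie strictly above $\mu$, and all others except probe $l$ lie strictly below it. Near this point, the function $\Phi$ of probe $l$ is therefore $\Psi=\sum_{i\in S}(r_i-\rho_l)$, and $\Psi=\tau$ at the point itself.

The interval $I_{w,k}$ contains no entry of $\mathbf c$, so $\Psi$ is analytic on it and has finitely many critical values. Exclude these values of $\tau$, for all $(w,k,l)$. Then $\Psi'\neq0$ at the breakpoint. By (4), the active set is $S$ on one side and $S$ together with probe $l$ on the other.

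On an interval with active set $A$ and $\mu>0$, we have $\mu=(\sum_{i\in A}r_i-\tau)/|A|$. Since $\|\mathbf y_i\|_1=-r_ir_i'$, we also have $f=-\sum_{i\in A}(r_i-\mu)r_i'-\tau_2$. Differentiating gives

$$f'=-\sum_{i\in A}(r_i'-\mu')^2-\sum_{i\in A}(r_i-\mu)\,r_i''.$$

At the breakpoint, adding probe $l$ to $S$ leaves the second sum unchanged. The first is a sum of squared deviations from the mean, and it increases by $(\Psi')^2/(|S|(|S|+1))>0$. The one-sided derivatives of $f$ therefore differ. $\square$
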